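# Residual Target Transfer Q-Learning and Its Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning needs many samples, so it is natural to reuse the Q-function of a task that has already been solved. The convergence theorem for target transfer Q-learning (Wang et al. 2018) shows a gain only while the learner is less accurate than the transferred function. We propose *residual target transfer Q-learning*, which keeps the transferred target and learns a correction to it. With $n$ samples per state-action pair and horizon $H=1/(1-\gamma)$, its max norm error is $\tilde O(\beta\sqrt{H^3/n})$. The error ratio $\beta\le1$ is an explicit function of the differences in rewards, discount factors and transitions. This improves the minimax rate of learning without transfer by the factor $\beta$, and we prove a matching lower bound. The method is model-free, does not know $\beta$, has a computable safe condition, and attains its rate from $n=\tilde O(H)$ on. The analysis also gives a variance- and gap-dependent bound for arbitrary sources, and an $\tilde O(\mathrm{nnz}(P)+SAH)$-time algorithm for solving a known MDP to high precision.

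## 1 Introduction

Q-learning (Watkins 1989) estimates the optimal Q-function of a Markov decision process (MDP) from sampled transitions. Samples are expensive, and transfer learning tries to save them by using a solved source task. The basic theoretical question is how much can be saved, and how to avoid harm when the source is misleading.

Wang et al. (2018) studied this question with target transfer Q-learning (TTQL). Let $E_n$ be the max norm error after $n$ synchronous rounds, and let $\Delta$ be the error of the source Q-function on the new task. TTQL uses the source as its update target while $\Delta\le E_n$. Up to a logarithm, their main theorem reads
$$E_n=O\big(n^{-(1-\gamma\beta^*)}E_1+n^{-\min\{1/2,\,1-\gamma\beta^*\}}\big),\qquad \beta^*=\max_{i\le n}\min\{1,\Delta/E_i\}.$$
Here $\beta^*<1$ forces $E_n>\Delta$. So the gain ends once the learner is as accurate as the source, and for $\gamma>1/2$ the rate falls back to $n^{-(1-\gamma)}$. The safe condition also involves the unknown optimal Q-function.

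Later algorithms reach the rate $\sqrt{H^3/n}$ with no source at all, and this is optimal without transfer. It is therefore the rate that a transfer method now has to beat.

Suppose that the rewards of the two tasks differ by $\epsilon_r$, their horizons by the relative amount $\epsilon_\gamma$, and their transitions by $\epsilon_P$. We prove that residual target transfer Q-learning (RTTQL) achieves
$$E_n=\tilde O\Big(\beta\sqrt{H^3/n}\Big),\qquad \beta=\min\big\{1,\ \epsilon_r+\epsilon_\gamma+\epsilon_P\sqrt{nH}\big\},\tag{1}$$
where $\tilde O$ hides logarithmic factors. We also prove that no method given the source Q-function does better in the worst case. For example, if only the reward changes, reusing the source gives error $\epsilon_rH$, learning from scratch gives $\sqrt{H^3/n}$, and RTTQL gives $\epsilon_r\sqrt{H^3/n}$.

The correction to the source solves an MDP whose values are small, but whose rewards can be large and negative. Guarantees that scale with the reward range therefore do not give (1). Our main tool is a variance inequality that scales with the current error and charges the remainder to the action gaps. It shows that $\tilde O(H)$ rounds halve the error at every scale above the statistical limit.

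## 2 Related Work

**Learning without transfer.** Ordinary Q-learning has worst-case error of order $\sqrt{H^4/n}$ (Li et al. 2024). The rate $\sqrt{H^3/n}$ is attained by model-based methods (Azar et al. 2013; Li et al. 2020), with sharp logarithms by Zurek and Chen (2026a). Model-free methods attain it after $\tilde O(H^3)$ rounds (Sidford et al. 2018; Wainwright 2019) or $\tilde O(H^2)$ rounds (Jin et al. 2024). Model-free variance-dependent bounds need at least order $H^3$ rounds in Khamaru et al. (2021). They need order $H^2$ in Jin et al. (2024) and, for a single action, in Boveiri and Mohajerin Esfahani (2024). Zanette et al. (2019) use variances and gaps in a model-based method.

The closest work is Chen, Lu and Zhang (2026), who obtain the worst-case rate from $\tilde O(H)$ rounds on, with $O(SA\log 2H)$ memory. Our inner routine has their design: decreasing optimistic iterates, differences estimated on nested time blocks, and the step truncation of Jin et al. (2024). Our Lemma 1 is a localized form of their variance inequality. Their analysis uses nonnegative rewards, and estimating the differences at error level $u$ costs them $\tilde O(H^2/u)$ rounds. Ours allows arbitrary real rewards and costs $\tilde O(H)$ rounds for every $u$.

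**Transfer.** Feng et al. (2019) and Qu et al. (2024) show that approximate source dynamics need not help in the worst case, which agrees with the $\epsilon_P$ term in (1). Golowich and Moitra (2022) study online regret with predicted Q-values. Our reduction is potential-based shaping (Ng et al. 1999). Adamczyk et al. (2023) learn a correction to an earlier solution in entropy-regularized RL, and Adamczyk et al. (2024) clip Q-functions to two-sided bounds. Zurek and Chen (2026b) use shaping for variance reduction. To our knowledge, neither the rate (1) nor its optimality was known.

## 3 Q-Learning Background

Let $M=(\mathcal S,\mathcal A,P,r,\gamma)$ have $S$ states, $A$ actions and $0<\gamma<1$, and put $H=1/(1-\gamma)$. The reward is known and $P$ is unknown. One *round* draws a fresh independent $s'\sim P(\cdot|s,a)$ for every pair $(s,a)$.

We write $\|\cdot\|$ for the max norm and $\mathrm{sp}(f)=\max f-\min f$. A function of $s$ is also regarded as a function of $(s,a)$, and inequalities are entrywise. For $f:\mathcal S\to\mathbb R$, let $Pf$ and $\sigma(f)$ be the mean and standard deviation of $f(s')$ given $(s,a)$. Define
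$$\mathcal Lf=f-\gamma Pf,\qquad \Gamma(f)(s,a)=\mathbb E_{s'}\big(f(s')-f(s)\big)^2\ \ge\ \sigma(f)^2(s,a).$$

We use several real-valued rewards with the same $P$ and $\gamma$. The optimal functions for a reward $r$ satisfy $Q_r^*=r+\gamma PV_r^*$ and $V_r^*=\max_aQ_r^*$. We drop the subscript when $r$ is clear. The *action gap* is $g=V^*-Q^*\ge0$, and we put $R(r)=\mathrm{sp}(\max_a r(\cdot,a))$.

Under every policy, telescoping gives
$$\mathbb E\sum_{t\ge0}\gamma^t\mathcal Lf(s_t,a_t)=f(s_0).\tag{2}$$
Call $V$ an *upper solution* for $r$ if $\mathcal LV\ge r$. By (2) and $\mathcal LV^*=r+g$, its error $e=V-V^*$ satisfies
$$e\ge0,\qquad g+\mathcal Le=\mathcal LV-r\ge0.\tag{3}$$
The constant $H\max r$ is an upper solution. Its error is at most $HR(r)$, because always taking the largest immediate reward earns at least $H\min_s\max_ar(s,a)$.

## 4 Residual Target Transfer Q-Learning

The source task is $(\mathcal S,\mathcal A,P_{\rm src},r_{\rm src},\gamma_{\rm src})$, with horizon $H_{\rm src}$. Both tasks have rewards in $[0,1]$. The learner receives $r_{\rm src}$, $\gamma_{\rm src}$ and a table $Q_{\rm src}$, but not $P_{\rm src}$. The distances between the tasks are
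$$\epsilon_r=\|r-r_{\rm src}\|,\qquad \epsilon_\gamma=|\gamma-\gamma_{\rm src}|H_{\rm src}=\Big|\frac{H_{\rm src}}H-1\Big|,\qquad \epsilon_P=\max_{s,a}\|(P-P_{\rm src})(\cdot|s,a)\|_1.$$

Let $V_{\rm src}=\max_aQ_{\rm src}$. While it transfers, TTQL spends its samples on estimating $r+\gamma PV_{\rm src}$. But the source Bellman equation already supplies an estimate of $PV_{\rm src}$, namely
$$y=(Q_{\rm src}-r_{\rm src})/\gamma_{\rm src}.$$
We keep this estimate and spend the samples on the *residual reward* $\tilde r=r+\gamma y-V_{\rm src}$. To describe it, put
$$d=r-r_{\rm src}+(\gamma-\gamma_{\rm src})y,\qquad \xi=\gamma(y-PV_{\rm src}).$$

**Proposition 1.** *For every table $Q_{\rm src}$,*
$$\|V_{\rm src}+Q^*_{\tilde r}-Q^*_r\|\le H\|\xi\|,\qquad R(\tilde r)\le\mathrm{sp}(d).$$
*If $Q_{\rm src}$ is the optimal Q-function of the source, then $\mathrm{sp}(d)\le2\epsilon_r+\epsilon_\gamma$ and $\|\xi\|\le\frac12(1+\epsilon_\gamma)H\epsilon_P$.*

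*Proof.* We have $\tilde r=r+\xi-\mathcal LV_{\rm src}$. Substituting into the Bellman equation gives $Q^*_{\tilde r}=Q^*_{r+\xi}-V_{\rm src}$, and contraction gives $\|Q^*_{r+\xi}-Q^*_r\|\le H\|\xi\|$. Also $\tilde r=(Q_{\rm src}-V_{\rm src})+d$, where the bracket has maximum zero at each state. Hence $\max_a\tilde r(s,a)\in[\min d,\max d]$.

If $Q_{\rm src}$ is optimal, then $V_{\rm src}$ and $y=P_{\rm src}V_{\rm src}$ take values in $[0,H_{\rm src}]$. This bounds $\mathrm{sp}(d)$ and gives $\|\xi\|\le\epsilon_PH_{\rm src}/2$. Finally, $H_{\rm src}\le(1+\epsilon_\gamma)H$. ∎

RTTQL calls a routine Refine three times, each time with fresh samples. The first two calls build an interval for $Q^*$ without the source. The third solves the residual task.

> **Algorithm 1: RTTQL**
> 1. Let $(V,Q^-,Q^+)=\mathrm{Refine}(r)$.
> 2. Let $V'$ be the first output of $\mathrm{Refine}(Q^--V)$, and set $w=2\|V'\|$.
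> 3. Let $\tilde Q$ be the last output of $\mathrm{Refine}(\tilde r)$, and set $Q^{\rm tr}=V_{\rm src}+\tilde Q$.
> 4. *Safe condition.* Keep each entry of $Q^{\rm tr}$ that lies in $[Q^--w,\,Q^+]$, and move every other entry to the nearer endpoint. Output the result $Q_n$.

**Parameters.** Refine takes $\delta\in(0,1)$, an integer base $B\ge2$, a number of epochs $K\ge1$ and a batch size $N$. Let $T=\lceil16H\rceil$, let $J$ be the least integer with $B^J>T$, and set
$$D=J(B-1),\quad L=\ln\frac{9SAKT}\delta,\quad\lambda=\frac1{384D},\quad m=\Big\lceil\frac{4L}\lambda\Big\rceil,\quad\theta=\sqrt{\frac{HL}N}.$$
We assume throughout that $N\ge mJT$. Then $N\ge1536TL$ and $\theta\le1/150$.

**Intervals.** The routine $\mathrm{Interval}(V)$ uses $N$ rounds to compute the sample mean $\hat PV$ and unbiased sample variance $\hat\sigma^2$ of $V(s')$. It returns
$$Q^\pm=r+\gamma\hat PV\pm\gamma\big(\hat\sigma\sqrt{2L/N}+3\,\mathrm{sp}(V)L/N\big).$$

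**Blocks.** For $t\ge1$, let $k(t)$ be the largest power of $B$ dividing $t$, and let $p(t)=t-k(t)$.

> **Algorithm 2: Refine$(r)$**
>
> Set $V=H\max r$. If $R(r)>0$, run the following epoch for $u=2^{-i}HR(r)$, $i=0,\dots,K-1$.
> 1. Set $\eta=u/T$, $V_0=V$ and $U_0=Q^++\eta/4$, with $Q^+$ from $\mathrm{Interval}(V_0)$.
> 2. For $t=1,\dots,T$, set
> $$V_t=\min\big\{V_{t-1},\ \max\{V_{t-1}-\eta,\ \max_aU_{t-1}\}\big\},\qquad f_t=V_{p(t)}-V_t,\qquad c_t=k(t)\eta.$$
> If $t<T$, draw $mk(t)$ rounds. At each $(s,a)$, put $X_l=(f_t(s'_l)-f_t(s))/c_t$ and
> $$U_t(s,a)=U_{p(t)}(s,a)-\gamma f_t(s)-\frac{\gamma\eta}m\sum_{l=1}^{mk(t)}(X_l-\lambda X_l^2).$$
> 3. Set $V=V_T$.
>
> Return $V$ and $(Q^-,Q^+)=\mathrm{Interval}(V)$.

Since $\sum_{t<T}k(t)\le JT$, one call uses at most $(2K+1)N$ rounds, with $O(1)$ operations per sample. If $k(t)=B^\ell$, then $p(t)$ is the last multiple of $B^\ell$ before $t$. It therefore suffices to store one pair $(V,U)$ for each $\ell<J$, and the memory is $O(JSA)$.

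## 5 Convergence Rate of RTTQL

Theorem 1 analyzes one epoch. Theorems 2 and 3 bound the initialization error and the sampling error of Refine. These three results hold for every real-valued reward. Theorem 4 combines them into the rate of RTTQL.

Define the confidence width
$$b(f)=2\gamma\big(\sigma(f)\sqrt{2L/N}+6\,\mathrm{sp}(f)L/N\big).$$
It is subadditive, and it is unchanged by adding a constant to $f$ or changing its sign. Since $\sigma(f)\le\mathrm{sp}(f)/2$,
$$\|b(f)\|\le1.5\,\theta\,\mathrm{sp}(f)\le0.01\,\mathrm{sp}(f).\tag{4}$$
Let $h$ be the optimal value function for the reward $b(V^*)-g/2$. An optimal policy for $r$ has $g=0$, so
$$h\ge0,\qquad b(V^*)\le g/2+\mathcal Lh.\tag{5}$$
The *sampling error* of the task is
$$\rho=\rho(r)=\|b(V^*)\|+\|h\|.$$
Thus $h$ adds up the confidence widths of $V^*$ along a policy and subtracts half of that policy's suboptimality.

**Theorem 1.** *Let an epoch start from an upper solution $V_0$. With probability at least $1-(5+2T)SAe^{-L}$, its output $V_T\le V_0$ is an upper solution, and if $\|V_0-V^*\|\le u$, then*
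$$\|V_T-V^*\|\le\underbrace{u/4}_{\text{initialization error}}+\underbrace{\rho}_{\text{sampling error}}.$$

The proof needs two lemmas. The first bounds variances by errors and gaps, with no reference to the size of the rewards.

**Lemma 1.** *Let $V\ge V'$ be upper solutions, $e=V-V^*$ and $f=V-V'$. If $c>0$ and $f\le c$, then*
$$\gamma\Gamma(f)/c\le2g+\mathcal L(2e-f^2/c).\tag{6}$$
*If $e\le v$, there is a function $0\le\psi\le v$ such that, for all $\tau>0$,*
$$b(e)\le\tau(2g+\mathcal L\psi)+(2/\tau+12)\,vL/N.\tag{7}$$
*In particular, there is a function $0\le\chi\le3.1\,\theta v$ with*
$$b(e)\le2\theta g+\mathcal L\chi.\tag{8}$$

*Proof.* Expanding the square gives
$$\gamma\Gamma(f)\le\gamma P(f^2)-2\gamma fPf+f^2=2f\,\mathcal Lf-\mathcal L(f^2).$$
Since $\mathcal LV'\ge r$, we have $\mathcal Lf\le\mathcal LV-r=g+\mathcal Le$. The right side is nonnegative and $0\le f\le c$. Hence $f\mathcal Lf\le c(g+\mathcal Le)$, which proves (6).

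If $v=0$, take $\psi=\chi=0$. Otherwise apply (6) with $V'=V^*$ and $c=v$, and let $\psi=2e-e^2/v\in[0,v]$. Then (7) follows from
$$2\gamma\sigma(e)\sqrt{2L/N}\le\tau\gamma\Gamma(e)/v+2vL/(\tau N).$$
For (8), take $\tau=\theta$ and $\chi=\theta\psi+(2\theta+12\theta^2)v$, and use $\mathcal L1=1/H$. ∎

The second lemma controls the estimates. Let $\mathcal C(t)$ be the set of positive terms of $t,p(t),p(p(t)),\dots$. The map $p$ lowers the last nonzero base-$B$ digit by one. So for $t\le T$:

- $|\mathcal C(t)|\le D$ and $\sum_{j\in\mathcal C(t)}f_j=V_0-V_t$;
- $j\in\mathcal C(t)$ exactly when $j\le t<j^+$, where $j^+$ is the first multiple of $Bk(j)$ after $j$.

Note that $j^+-j\ge k(j)$. The update of $V_t$ also ensures $0\le f_j\le c_j$.

**Lemma 2.** *For fixed $V$, with probability at least $1-5SAe^{-L}$, the output of $\mathrm{Interval}(V)$ satisfies*
$$Q^-\le r+\gamma PV\le Q^+\le Q^-+b(V).\tag{9}$$
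*In an epoch, with probability at least $1-(5+2T)SAe^{-L}$, for all $0\le t<T$,*
$$0\le U_t-(r+\gamma PV_t)\le b(V_0)+\frac\eta2+3\lambda\sum_{j\in\mathcal C(t)}\frac{\gamma\Gamma(f_j)}{c_j}.\tag{10}$$

*Proof.* We use Theorems 4 and 10 of Maurer and Pontil (2009), for $N$ i.i.d. variables in $[0,1]$. The first, applied to both signs, says that the sample mean is within $\hat\sigma\sqrt{2L/N}+7L/(3(N-1))$ of the mean, except with probability $4e^{-L}$. The second says that $\hat\sigma\le\sigma+\sqrt{2L/(N-1)}$, except with probability $e^{-L}$. Rescaling by $\mathrm{sp}(V)$ and a union bound give (9).

Now fix $t$ and $(s,a)$. List in time order all variables $X\in[-1,1]$ drawn for this pair at the steps $j\in\mathcal C(t)$. Let $\mathbb E'$ denote expectation given the past, and put $Z=\sum(\mathbb E'X-X+\lambda X^2)$. At step $j$ there are $mc_j/\eta$ variables, with $\mathbb E'X=(Pf_j-f_j)/c_j$ and $\mathbb E'X^2=\Gamma(f_j)/c_j^2$. Therefore
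$$U_t-\gamma PV_t=U_0-\gamma PV_0+\frac{\gamma\eta}mZ,\qquad \frac\eta m\sum\mathbb E'X^2=\sum_{j\in\mathcal C(t)}\frac{\Gamma(f_j)}{c_j}.$$

For $|x|\le1/4$ we have the standard inequalities $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+3x^2$. Apply them with $x=\lambda X$ and condition successively. This shows that $\exp(-\lambda Z)$ and $\exp(\lambda Z-3\lambda^2\sum\mathbb E'X^2)$ have expectation at most one. By Markov's inequality, except with probability $2e^{-L}$,
$$-L/\lambda\le Z\le L/\lambda+3\lambda\sum\mathbb E'X^2.$$
Now $\eta L/(\lambda m)\le\eta/4$, and (9) gives $\eta/4\le U_0-r-\gamma PV_0\le\eta/4+b(V_0)$. A union bound over $t,s,a$ proves (10). ∎

*Proof of Theorem 1.* Assume (10), and write $e_t=V_t-V^*$. If $V_t$ is an upper solution, then
$$V_{t+1}\ge\min\{V_t,\max_aU_t\}\ge r+\gamma PV_t\ge r+\gamma PV_{t+1}.$$
So all iterates are upper solutions. From now on suppose $e_0\le u$.

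**Step 1: a potential that absorbs the estimation error.** For $0\le t\le T$, define
$$\Psi_t=\sum_{j\in\mathcal C(t)}\big(2e_{p(j)}-f_j^2/c_j\big)+2\big(D-|\mathcal C(t)|\big)e_t.$$
Since $f_j^2/c_j\le f_j\le e_{p(j)}\le u$, we have $0\le\Psi_t\le2Du$. By (6), and by (3) for the last term,
$$\sum_{j\in\mathcal C(t)}\gamma\Gamma(f_j)/c_j\le2Dg+\mathcal L\Psi_t.$$
Next use (5), and (7) with $v=u$ and $\tau=1/16$. Since $44uL/N\le\eta/2$,
$$b(V_0)\le b(V^*)+b(e_0)\le\tfrac58g+\mathcal L(h+\psi/16)+\eta/2.$$
Put $G_t=h+\psi/16+3\lambda\Psi_t$. As $6\lambda D=1/64$ and $5/8+1/64<1$, inequality (10) gives
$$U_t\le r+\gamma PV_t+g+\mathcal LG_t+\eta\quad(t<T),\qquad 0\le G_t\le\rho+\tfrac5{64}u\quad(t\le T).$$
Because $r+\gamma PV_t=V^*-g+\gamma Pe_t$, the gaps cancel:
$$U_t-V^*-G_t\le\gamma P(e_t-G_t)+\eta.\tag{11}$$

**Step 2: the potential falls slowly on average.** Rewrite it as
$$\Psi_t=2De_t+\sum_{j\in\mathcal C(t)}W_{j,t},\qquad W_{j,t}=2(V_{p(j)}-V_t)-f_j^2/c_j.$$
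For $t\ge j$, the function $W_{j,t}$ is nondecreasing in $t$ and lies in $[0,\,2(t-p(j))\eta]$. Hence
$$\Psi_t-\Psi_{t+1}\le\nu_t:=2D\eta+\sum_{j\in\mathcal C(t)\setminus\mathcal C(t+1)}2(t-p(j))\eta.$$
An index $j$ occurs in the last sum only when $t+1=j^+$, and then $t-p(j)\le2(j^+-j)$. Such an index belongs to exactly $j^+-j$ of the sets $\mathcal C(0),\dots,\mathcal C(T-1)$. The sizes of these sets sum to at most $DT$. Thus
$$\sum_{t<T}\nu_t\le2DT\eta+4DT\eta=6Du.\tag{12}$$

**Step 3: a scalar recursion.** Let $x_t=\max_s(e_t-G_t)(s)$. From $V_{t+1}\le\max\{V_t-\eta,\max_aU_t\}$ and (11),
$$e_{t+1}-G_t\le\max\{x_t-\eta,\ \gamma x_t+\eta\}\le\max\{x_t-\eta,\ 2H\eta\}.$$
The second inequality follows by considering $x_t\ge2H\eta$ and $x_t<2H\eta$ separately. Therefore
$$x_{t+1}\le\max\{x_t-\eta,\ 2H\eta\}+3\lambda\nu_t.$$
Since $x_0\le u=T\eta$, induction and (12) give $x_T\le2H\eta+18\lambda Du\le u/8+3u/64$. Finally, $e_T\le x_T+G_T\le u/4+\rho$. ∎

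The length of an epoch does not depend on $u$. The initialization error therefore decays geometrically.

**Theorem 2.** *With probability at least $1-\delta/3$, the output $V$ of $\mathrm{Refine}(r)$ is an upper solution, (9) holds for it, and*
$$\|V-V^*\|\le\max\{2^{-K}HR(r),\,4\rho\},\qquad 0\le Q^+-Q^*\le2^{1-K}HR(r)+6\rho.$$

*Proof.* If $R(r)=0$, all outputs are exact. Otherwise apply Theorem 1 to each epoch and Lemma 2 to the final interval, conditionally on the past. The failure probability is at most $(K(5+2T)+5)SAe^{-L}\le\delta/3$.

By induction, the epoch at scale $u$ starts with error at most $\max\{u,4\rho\}$. Indeed, if $u\ge4\rho$, it ends with error at most $u/4+\rho\le u/2$. If $u<4\rho$, the error stays at most $4\rho$, since the iterates decrease and remain above $V^*$.

For $e=V-V^*$, inequalities (9) and (4) give
$$0\le Q^+-Q^*\le\gamma Pe+b(e)+b(V^*)\le1.01\|e\|+\rho.\qquad∎$$

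**Corollary 1.** *Suppose that $P$ is known and has $\mathrm{nnz}(P)$ nonzero entries, and that $0\le r\le1$. For $0<\varepsilon<H$, with probability at least $1-\delta$, one can compute $Q^*$ to error $\varepsilon$ in*
$$O\Big(\big(\mathrm{nnz}(P)+SAHL\log^2(2H)\big)K\Big)$$
*arithmetic operations, where $K=\lceil\log_2(H/\varepsilon)\rceil$. Running this with $\varepsilon/H$ gives an $\varepsilon$-optimal policy.*

*Proof.* Take $B=2$ and replace Interval by the exact value $r+\gamma PV$. Then (9) and (10) hold with $b\equiv0$, so the proofs of Theorems 1 and 2 apply with $\rho=0$. The alias method draws each sample in $O(1)$ time after $O(\mathrm{nnz}(P))$ preprocessing. An epoch thus costs $O(\mathrm{nnz}(P)+SAmJT)$.

If $0\le Q^+-Q^*\le\varepsilon/H$, the greedy actions of $Q^+$ have gaps at most $\varepsilon/H$. By (2) with $f=V^*$, the greedy policy loses at most $\varepsilon$. ∎

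We next bound the order of the sampling error.

**Theorem 3.** *If some constant upper solution has error at most $v$, then $\rho\le5\theta v$. In particular, $\rho(r)\le5\theta HR(r)$.*

*Proof.* Let $e$ be the error of the constant, so that $b(V^*)=b(e)$. By (8), $b(V^*)-g/2\le\mathcal L\chi$. Thus $\chi$ is an upper solution for the reward defining $h$, and $h\le3.1\theta v$. By (4), $\|b(V^*)\|\le1.5\theta v$. ∎

We can now state the main result. Write $E_n=\|Q_n-Q^*\|$.

**Theorem 4.** *Given $n$ rounds, set $K=\lceil\log_2n\rceil$ and $N=\lfloor n/(6K+3)\rfloor$. Assume $N\ge mJT$, which holds when $n\ge CBJ^2HL\log n$ for a universal constant $C$. For every table $Q_{\rm src}$, with probability at least $1-\delta$, RTTQL satisfies*
$$E_n\le\min\Big\{H\|\xi\|+31\,\mathrm{sp}(d)\sqrt{H^3L/N},\ \ 11\rho(r)+3H/n\Big\}.\tag{13}$$
*If $Q_{\rm src}$ is the optimal Q-function of the source task, then on the same event*
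$$E_n\le62\,\beta\sqrt{\frac{H^3L}N}=O\Big(\beta\sqrt{\frac{H^3L\log n}n}\Big),\qquad\beta=\min\{1,\ \epsilon_r+\epsilon_\gamma+\epsilon_P\sqrt{nH}\}.\tag{14}$$

*Proof.* The three calls use at most $n$ rounds. Apply Theorem 2 to each, conditionally on the earlier calls. All three conclusions hold with probability at least $1-\delta$.

Note that $\theta H=\sqrt{H^3L/N}$ and $2^{1-K}\le\theta$. Theorems 2 and 3 give $\|\tilde Q-Q^*_{\tilde r}\|\le31\theta HR(\tilde r)$. By Proposition 1, $\|Q^{\rm tr}-Q^*\|$ is at most the first term in (13).

Proposition 2 in the next section shows that $[Q^--w,Q^+]$ contains $Q^*$ and has width at most the second term. Projection onto this interval cannot increase the error of an entry, and it leaves an error no larger than the width. This proves (13).

If $\beta=1$, Theorem 3 bounds the second term by $55\theta H+3H/n\le62\theta H$. If $\beta<1$, then $\epsilon_\gamma<1$, and Proposition 1 bounds the first term by $H^2\epsilon_P+62\theta H(\epsilon_r+\epsilon_\gamma)$. Since $H^2\le\sqrt{nH}\,\theta H$, (14) follows. ∎

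These results have four consequences.

**(1) The gain from transfer persists.** When the transitions are shared, $\beta$ does not depend on $n$. Accuracy $\varepsilon$ then takes $\tilde O(H+\beta^2H^3/\varepsilon^2)$ rounds, against order $H^3/\varepsilon^2$ without transfer. If the transitions differ, the worst-case gain lasts until $n$ is of order $1/(H\epsilon_P^2)$.

**(2) The rate of TTQL is also improved in terms of $\Delta$.** If only the table $Q_{\rm src}$ is available, set $Q^{\rm tr}=Q_{\rm src}$ in step 3. The same proof gives $E_n\le\min\{\Delta,\,11\rho+3H/n\}$. The TTQL theorem predicts a gain only while its error exceeds $\Delta$. After that, its rate for $\gamma>1/2$ is $n^{-(1-\gamma)}$, while ours is $\tilde O(n^{-1/2})$.

**(3) The guarantee is stronger than earlier model-free ones even with a useless source.** For $B=2$, the variance- and gap-dependent term in (13) holds after $\tilde O(H)$ rounds. The earlier model-free variance-dependent bounds need at least order $H^2$. For any fixed $J$, taking $B=\lceil(T+1)^{1/J}\rceil$ gives $O(SA)$ memory and needs $\tilde O(H^{1+1/J})$ rounds. At that memory, Jin et al. (2024) need $\tilde O(H^2)$.

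**(4) Planning becomes faster.** Corollary 1 takes time $\tilde O(\mathrm{nnz}(P)+SAH)$. Value iteration takes $\tilde O(\mathrm{nnz}(P)H)$, and Jin et al. (2024) take $\tilde O(\mathrm{nnz}(P)+SAH^2)$. Jin et al. (2025) trade these two costs against each other.

## 6 Discussion for the Interval Safe Condition

The safe condition must be computed from samples. The implemented version of TTQL compares Bellman errors, relying on the fact that the max norm error is at most $H$ times the Bellman error. This bound can lose a factor of $H$. We instead treat the estimated Bellman residual $Q^--V$ as a reward and learn its value. This reward is nonpositive, so Theorem 3 lets us learn its value to within a constant *relative* error.

**Proposition 2.** *In the setting of Theorem 4, suppose that the conclusions of Theorem 2 hold for the first two calls. Then $Q^--w\le Q^*\le Q^+$, and this interval has width at most $11\rho(r)+3H/n$.*

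*Proof.* Let $e=V-V^*$ and $r^\circ=Q^--V$. Write $V^\circ=V^*_{r^\circ}$ and $v^\circ=\|V^\circ\|$. The symbols $g,h,\rho$ refer to $r$. By (9) and (3),
$$-(g+\mathcal Le)-b(V)\le r^\circ\le-(g+\mathcal Le)\le0.$$
In particular $r^\circ\le\mathcal L(-e)$, so $V^\circ\le-e$.

By (5), and by (8) with $v=\|e\|$, we also have $r^\circ\ge-2g-\mathcal L(e+h+\chi)$. Follow an optimal policy for $r$, on which $g=0$. Then (2) gives $V^\circ\ge-(e+h+\chi)$. Hence
$$\|e\|\le v^\circ\le1.03\|e\|+\|h\|.\tag{15}$$

Zero is an upper solution for $r^\circ$, so $\rho(r^\circ)\le5\theta v^\circ$ by Theorem 3. Since $V^\circ\le0$, the Bellman equation gives $V^\circ\le\max_ar^\circ\le0$, and so $R(r^\circ)\le v^\circ$. Theorem 2 now yields
$$\|V'-V^\circ\|\le\max\{H/n,\,20\theta\}\,v^\circ\le v^\circ/2.$$
Moreover $V^\circ\le V'\le H\max r^\circ\le0$. Therefore $v^\circ\le w\le2v^\circ$.

It follows that $Q^+\ge Q^*=r+\gamma PV-\gamma Pe\ge Q^--w$. By (9), (4) and (15), the width is at most
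$$\|b(V^*)\|+0.01\|e\|+2v^\circ\le2\rho+2.1\|e\|\le11\rho+3H/n,$$
where the last step uses $\|e\|\le\max\{H/n,4\rho\}$. ∎

## 7 Lower Bound on Synthetic MDPs

We now change the reward, the transitions and the discount factor in turn, and show that each term of $\beta$ is necessary. The instances are variants of those of Azar et al. (2013).

**Theorem 5.** *Fix $\gamma\in[4/5,1)$, $\gamma_{\rm src}\in(0,1)$, $\epsilon_r\in[0,1]$, $\epsilon_P\ge0$ and $n\ge H$, and define $\beta$ by (1). Consider any estimator that receives these numbers, both rewards, the optimal source Q-function and $n$ rounds from the new task. There is a pair of three-state tasks, with reward distance at most $\epsilon_r$ and transition distance at most $\epsilon_P$, on which, with probability at least $1/4$,*
$$E_n\ge\frac\beta{900}\sqrt{H^3/n}.$$

*Proof.* There is one action, and the states are $x$, $0$ and $1$. States $0$ and $1$ are absorbing. The reward is $c$ at state $1$ and zero elsewhere. Under the kernel $(p,q)$, state $x$ moves to $1$ with probability $p$, moves to $0$ with probability $q$, and otherwise stays. With $\omega=(1-\gamma)/\gamma$,
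$$Q^*(x)=\frac{cHp}{\omega+p+q}.$$
Here $\omega\le\min\{1/4,\,5/(4H)\}$. Define $\omega_{\rm src}$ in the same way, and let $\zeta=\omega/(\omega_{\rm src}+2\omega)$. For $0\le\alpha\le\alpha_0:=\frac13\sqrt{H/n}$, consider the kernels
$$P^0=(\omega,\omega),\qquad P^1=\big(\omega(1+\alpha),\,\omega(1-\alpha)\big),\qquad P^2=\big(\omega(1+\alpha\zeta),\,\omega(1+\alpha-\alpha\zeta)\big).$$

The $\chi^2$-divergence from $P^0$ is $2\alpha^2\omega$ for $P^1$. For $P^2$ it is at most $\alpha^2\omega+\alpha^2\omega^2/(1-2\omega)\le2\alpha^2\omega$. So the Kullback–Leibler divergence of $n$ rounds is at most $2n\alpha^2\omega\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

In each case below, two instances give the estimator the same side information. By Le Cam's two-point argument, on one of them it errs by at least half the difference in $Q^*(x)$, with probability at least $1/4$.

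*Reward.* Take $c_{\rm src}=0$, $c=\epsilon_r$, $\alpha=\alpha_0$ and $P_{\rm src}=P\in\{P^0,P^1\}$. In both instances $Q_{\rm src}=0$. The difference is $H\alpha_0\epsilon_r/3$.

*Transitions.* Take $c_{\rm src}=c=1$, $P_{\rm src}=P^0$ and $P\in\{P^0,P^1\}$, with $\alpha=\alpha_0\min\{1,\epsilon_P\sqrt{nH}\}$. The transition distance is at most $2\alpha\omega\le\epsilon_P$. The difference is $H\alpha/3$.

*Discount factor.* Take $c_{\rm src}=c=1$, $\alpha=\alpha_0$ and $P_{\rm src}=P\in\{P^0,P^2\}$. Both kernels give $Q_{\rm src}(x)=H_{\rm src}\zeta$, so the source tables agree. In the new task the difference is
$$H\Big|\frac{1+\alpha\zeta}{3+\alpha}-\frac13\Big|\ge\frac{H\alpha_0}{10}\,|3\zeta-1|,$$
and
$$|3\zeta-1|=\frac{|\gamma-\gamma_{\rm src}|}{\gamma(1-\gamma_{\rm src})+2\gamma_{\rm src}(1-\gamma)}\ge\frac{\epsilon_\gamma}{3+2\epsilon_\gamma}\ge\frac{\min\{1,\epsilon_\gamma\}}5.$$

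One of $\epsilon_r$, $\min\{1,\epsilon_P\sqrt{nH}\}$ and $\min\{1,\epsilon_\gamma\}$ is at least $\beta/3$. So one of the three differences is at least $H\alpha_0\beta/150=\beta\sqrt{H^3/n}/450$. ∎

## 8 Conclusion

We showed that the minimax error of learning $Q^*$ with a transferred optimal Q-function is $\beta\sqrt{H^3/n}$, up to logarithmic factors. RTTQL attains this rate without a model and without knowing $\beta$. Its safe condition keeps a variance- and gap-dependent guarantee when the source is misleading.

The results are theoretical, and the constants are large. When $\beta=1$, the model-based bound of Zurek and Chen (2026a) has better logarithmic factors. For very large $n$, the local minimax bound of Khamaru et al. (2021) can be smaller than $\rho$. Like the TTQL theorem, Theorem 4 concerns the Q-function, and we leave open whether a policy can be learned at the same transfer rate.
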